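# Streaming Dominating Set from Adjacency Lists: A Nearly Tight Pass–Approximation Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Dominating Set can be solved on a large graph by handing its adjacency lists to a streaming Set Cover algorithm. With $p$ passes and near-linear memory, this gives an approximation factor of $O(p\Delta^{1/(p+1)})$, where $\Delta$ is the size of the largest closed neighbourhood.

We show that undirected graphs obey a different trade-off. For $p\le\log n$, a simple randomised $p$-pass algorithm, adapted from online Set Cover, has expected approximation factor $O(\log\Delta+\log^2\Delta/p)$ and uses $O(n)$ words of memory.

Our main result is an almost matching lower bound in terms of $n$. For $p=o(\log n/(\log\log n)^2)$, every randomised $p$-pass semi-streaming algorithm has approximation factor $\Omega(\log^2 n/(p\log\log n))$ on adversarially ordered adjacency lists. This holds even if the algorithm has unlimited time and only estimates the size of the optimum. When solutions are compared with the fractional optimum, the best factor in this range of $p$ is $\Theta(\log^2 n/p)$.

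## 1 Introduction

A *dominating set* of an $n$-vertex graph is a set of vertices that meets the closed neighbourhood $N[v]$ of every vertex $v$. Finding a smallest one is the Set Cover problem over these neighbourhoods. If each has size at most $\Delta$, then Greedy finds a solution within a factor $1+\ln\Delta$ of the optimum, and indeed of the fractional optimum [14]. However, Greedy needs repeated access to the whole graph.

Streaming algorithms instead read the sets in order and use little memory. Emek and Rosén [10] gave a one-pass $O(\sqrt n)$-approximation for Set Cover in near-linear space. Chakrabarti and Wirth [7] showed that, for constant $p$, the best factor in $p$ passes is $\Theta(n^{1/(p+1)})$.

Barlow, Konrad and Nandasena [4] asked whether such algorithms can compete with Greedy. They expressed the $p$-pass guarantee as $O(p\Delta^{1/(p+1)})$, and found experimentally that one pass usually comes close to Disk Friendly Greedy [8]. Their largest instance is also the one with the widest gap, about 25%. It is a Dominating Set instance on an undirected social network, stored with one neighbourhood per line.

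Such a file carries more information than a general set stream. The line $N[v]$ lists the elements of the set $v$, and by symmetry it also lists *every set that contains the element $v$*. Each pass therefore shows the incidence matrix both by rows and by columns, so the lower bounds for set streams do not apply. We ask how close to Greedy a streaming algorithm can come on these inputs, and what each additional pass is worth.

**Our Contributions** We answer this question up to a factor $O(\log\log n)$, for all $p=o(\log n/(\log\log n)^2)$.

- For $p\le\log n$, there is a $p$-pass algorithm with expected approximation factor $O(\log\Delta+\log^2\Delta/p)$ relative to the fractional optimum. It uses $O(n)$ words and linear time per pass (Theorem 4.1).
- For $p=o(\log n/(\log\log n)^2)$, every $p$-pass semi-streaming algorithm has approximation factor $\Omega(\log^2 n/(p\log\log n))$. Relative to the fractional optimum the bound is $\Omega(\log^2 n/p)$, which is tight (Theorem 6.1).
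- Consequently, matching the $O(\log n)$ guarantee of Greedy in semi-streaming space requires $\Omega(\log n/(\log\log n)^2)$ passes, while $O(\log n)$ passes suffice (Corollary 6.1).

The algorithm is a short adaptation of known online methods. Most of the paper is devoted to the lower bound, where the main difficulty is that every edge appears in the stream twice.

## 2 Preliminaries

### 2.1 Problem Definition

Let $G=(V,E)$ be a simple undirected graph with $|V|=n$. We write $\Delta=\max_v|N[v]|$ and $M=\sum_v|N[v]|$. The size of a smallest dominating set is $\gamma$.

A *fractional dominating set* is a vector $x\in\mathbb R_{\ge0}^V$ with $x(N[v])\ge1$ for all $v$, where $x(S)=\sum_{u\in S}x_u$. The least possible value of $x(V)$ is $\gamma^*$. Summing the constraints gives $1\le n/\Delta\le\gamma^*\le\gamma$.

A *cover certificate* is a map $\chi:V\to V$ with $\chi(v)\in N[v]$ for all $v$. Its image $\mathrm{Im}(\chi)$ is a dominating set. Throughout, $\log$ denotes the binary logarithm and $[k]=\{1,\dots,k\}$.

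### 2.2 Streaming

An *adjacency-list stream* presents each pair $(v,N[v])$ once, in an adversarial order that is the same in every pass. The vertex set is known in advance. A *semi-streaming* algorithm uses $n\operatorname{polylog}n$ bits of memory. Our lower bound does not charge for running time or random bits.

### 2.3 Two Standard Lemmas

We use two standard facts, both proved in Appendix A. The first is the existence of small cover-free families, a notion that goes back to Kautz and Singleton [12].

**Lemma 2.1.** *Let $\Omega$ be a finite set with $|\Omega|\ge2$, and let $d\ge1$. There is a family of $O(d^2\log|\Omega|)$ subsets of $\Omega$ with the following property. For every $x\in\Omega$ and every $S\subseteq\Omega\setminus\{x\}$ with $|S|\le d$, some member contains $x$ and is disjoint from $S$.*

We call such a family *$d$-isolating*. The second fact says that a short message reveals little about a random entry of a long table. Distances between distributions are always total variation distances.

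**Lemma 2.2.** *Let $X=(X^1,\dots,X^m)$ be random tables with $X^\mu\in\Gamma_\mu^K$, for finite alphabets $\Gamma_\mu$. Let $Z$ be a random variable such that*
$$H(X\mid Z)\ge K\sum_\mu\log|\Gamma_\mu|-d.$$
*Let $i\in[K]^m$ and $U\in\prod_\mu\Gamma_\mu$ be uniform, independent of each other and of $(X,Z)$. Write $X[i]=(X^1[i_1],\dots,X^m[i_m])$. Then $(Z,i,X[i])$ and $(Z,i,U)$ are at distance at most $\sqrt{d/K}$.*

## 3 Streaming and Online Covering

For set streams, near-linear space is treated in [7, 10]. Larger space is treated by Assadi, Khanna and Li [2] for one pass, and by Assadi and Sundaresan [3] for several passes. Khanna and Konrad [13] study Dominating Set when *edges* arrive individually, where the one-pass semi-streaming factor is $\widetilde\Theta(\sqrt n)$. In none of these models does an element arrive together with all the sets containing it.

Elements do arrive in this way in online Set Cover. Alon et al. [1] achieve the competitive ratio $O(\log m\log n)$ for $m$ sets, and Buchbinder and Naor [5] develop the underlying fractional method. Feige and Korman (see the account in [9]) show that this ratio is optimal for polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

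Doron-Arad and Naor [9] prove unconditional online lower bounds, including $\Omega(m/\log m)$ for algorithms with $\operatorname{poly}(m)$ memory. Their universe has size $2^m-1$, so these bounds are below $\log n$. A streaming algorithm, unlike an online one, may also discard earlier choices and reread its input.

Our hard instances borrow two ideas from this literature. As in [3, 7], an optimal solution is a chain in which each part determines the elements left to the next. As in [9], we include an element for every subset of a small ground set. Our analysis follows the pattern of pointer-chasing lower bounds [15], keeping the next pointer nearly independent of the transcript.

Adjacency lists add a further obstacle. A vertex that dominates many parts of the stream displays all of these edges in its own list, so the players of a communication game have overlapping inputs. The same obstacle connects cycle counting in adjacency lists to number-on-forehead communication [11]. The masks and switches of Section 5 are our way around it.

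## 4 Boost-and-Halve Algorithm

Algorithm 1 treats each list as a covering constraint. It keeps a weight $x_u$ for every vertex and *boosts* the weights in $N[v]$ until they sum to at least 1. It then selects a dominator for $v$ using random ranks.

A single pass is essentially the online algorithm of [1, 5], with a rounding rule in the style of exponential clocks [6]. The only addition is that all weights are halved between passes, which gradually removes weight that is no longer useful.

**Algorithm 1:** Boost-and-Halve

```
input : An adjacency-list stream and a pass count p
output: A cover certificate
 1  foreach u ∈ V do
 2      x[u] ← 0;  θ[u] ← uniform in {0, 1/n, ..., (n−1)/n}
 3  for j ← 1 to p do
 4      foreach u ∈ V do x[u] ← x[u]/2
 5      foreach (v, N[v]) in the stream do
 6          δ ← 2^(−⌈log |N[v]|⌉)
 7          while x(N[v]) < 1 do                       /* a boost */
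 8              foreach u ∈ N[v] do x[u] ← 2·x[u] + δ
 9          χ(v) ← a vertex u ∈ N[v] with x[u] > 0 minimising θ[u]/x[u]
10      save χ if its image is the smallest so far
11  return the saved certificate
```

We have $1/2<\delta|N[v]|\le1$, so each list causes at most two boosts and a pass takes $O(M)$ time. Every weight is less than 3 and is a multiple of $2^{-\lceil\log n\rceil-p}$. Hence $O(n)$ words of $O(\log n)$ bits suffice when $p\le\log n$.

### 4.1 Approximation Factor

The weights do not depend on the random ranks. Let $w_j$ be the total weight at the end of pass $j$.

**Lemma 4.1.** $\sum_{j=1}^p w_j\le4\,(\log(1+6\Delta)+p)\,\gamma^*$.

*Proof.* Let $x^*$ be an optimal fractional dominating set, and put
$$\Phi=\sum_u x_u^*\log(1+2\Delta x_u).$$
Initially $\Phi=0$, and at all times $\Phi\le\gamma^*\log(1+6\Delta)$.

Since $\delta\ge1/(2\Delta)$, a boost at $v$ at least doubles $1+2\Delta x_u$ for every $u\in N[v]$. It therefore raises $\Phi$ by at least $x^*(N[v])\ge1$. Halving the weights lowers $\Phi$ by at most $\gamma^*$. So if $b_j$ is the number of boosts in pass $j$, then
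$$\sum_jb_j\le(\log(1+6\Delta)+p)\,\gamma^*.$$
A boost adds less than 2 to the total weight, so $w_j\le w_{j-1}/2+2b_j$ with $w_0=0$. Summing over $j$ gives $\sum_jw_j\le4\sum_jb_j$. ∎

**Theorem 4.1.** *The certificate $\chi$ returned by $p$-pass Boost-and-Halve satisfies*
$$\mathbb E\,|\mathrm{Im}(\chi)|\le\left(4\ln\Delta\left(1+\frac{\log(1+6\Delta)}{p}\right)+2\right)\gamma^*.$$

*Proof.* Fix a pass $j$. Call $v$ *unlucky* if, when line 9 is executed for $v$, no $u\in N[v]$ of positive weight has $\theta_u\le x_u\ln\Delta$. The probability of this is at most
$$\prod_{u\in N[v]}\max\{0,\,1-x_u\ln\Delta\}\le1/\Delta.$$
Unlucky vertices thus contribute at most $n/\Delta\le\gamma^*$ dominators in expectation.

Weights only grow during a pass. Every other dominator $u$ therefore satisfies $\theta_u\le x_u\ln\Delta$ at the end of the pass, and the expected number of such vertices is at most $w_j\ln\Delta+1$.

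Pass $j$ consequently yields a solution of expected size at most $w_j\ln\Delta+2\gamma^*$. The smallest of the $p$ solutions is no larger than their average, and Lemma 4.1 completes the proof. ∎

By Markov's inequality, three times this bound holds with probability at least $2/3$.

## 5 Hard Instances

We construct a random graph whose domination number is governed by a hidden bit $b$. We begin with an informal description.

The vertices that are hard to dominate are called *tests*. They arrive in *rows*, which are grouped into $T=\Theta(\log n)$ *phases*. The cheap solution has $p$ *levels*. At each level, a few secret *selectors* dominate some of the tests. Dominating the rest with other selectors would take $\ell=\Theta(\log n)$ new selectors in every phase. Instead, the cheap solution uses one secret *pointer*, together with one *switch* per row, to hand the remaining tests to the next level. The last level completes the solution only if $b=1$.

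A pointer has edges into every row, so its own list must not identify it. We therefore define the pointers' edges by completely uniform tables. The secret pointer is singled out only by *masks*, which are stored in the switches of the previous level. Each switch serves a single row and arrives with that row. The cheap solution now contains many switches, and we offset their cost by making copies of everything else.

### 5.1 Parameters

Let $n$ be sufficiently large. Let $p\ge1$ and $L\ge\log n$ be integers with
$$p\cdot\log L\cdot\log\log n\le\eta\log n, \tag{1}$$
where $\eta>0$ is a sufficiently small absolute constant. The memory bound will be $nL$ bits. Set
$$T=\left\lfloor\frac{\log n}{256}\right\rfloor,\qquad \rho=\lceil2\log^3n\rceil,\qquad R=T\rho,$$
$$B=\lceil L\log^{30}n\rceil,\qquad N=\left\lfloor\frac n{4pR}\right\rfloor,\qquad K=NB,$$
$$k=\lceil\log(B\log^2n)\rceil,\qquad q=\lfloor T/k\rfloor,\qquad \ell=kq.$$
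Then $k=O(\log L)$, and (1) gives $2\le k\le T$. We also have
$$p\le\log n,\qquad R\le\log^4n,\qquad T/2\le\ell\le T,\qquad 2^{-k}\,T\ell B\le1/16. \tag{2}$$

The rows $1,\dots,R$ are split into $T$ consecutive phases of $\rho$ rows each. The members of $[K]$ are called *items*, and are split into $N$ *buckets* of $B$ items each.

**Definition 5.1. (Names, symbols and contexts)** *A* name *is a pair $(y,u)\in\mathbb Z_{32}^T\times\mathbb Z_q$. In phase $j$, its* prefix *is $(y_1,\dots,y_{j-1})$, its* digit *is $y_j$, and its* label *is $(y_j,u)$.*

*A* symbol *is a $k$-tuple of labels, that is, an element of the abelian group $\Sigma=(\mathbb Z_{32}\times\mathbb Z_q)^k$. A* context *for phase $j$ consists of a symbol and $k$ prefixes of length $j-1$.*

For a uniformly random name, the prefix and the label in any one phase are uniform and independent.

### 5.2 Random Data

Choose the following uniformly and independently:

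- a bit $b$;
- for each level $\lambda\in[p]$, its *secret*, which consists of an item $i_\lambda$ and a $k$-tuple of *true names*;
- for each level $\lambda$ and row $r$, a *shared table* $Y_r^\lambda\in\Sigma^K$.

Let row $r$ lie in phase $j$. Let $\tau_j^\lambda\in\Sigma$ consist of the phase-$j$ labels of the true names of level $\lambda$. Define the *mask*
$$\beta_r^\lambda=Y_r^\lambda[i_\lambda]-\tau_j^\lambda.$$
The *true context* $\kappa_r^\lambda$ consists of $\beta_r^\lambda$ and the phase-$j$ prefixes of the true names of level $\lambda$. We also set $\kappa_r^{p+1}=b$.

Row $r$ further has *private tables* $X_r=(X_r^0,\dots,X_r^p)$. The table $X_r^0$ holds a single context for phase $j$, at a fixed index $i_0$. For $1\le\lambda<p$, the table $X_r^\lambda$ holds $K$ contexts for phase $j$. The table $X_r^p$ holds $K$ bits. We plant the entries
$$X_r^\lambda[i_\lambda]=\kappa_r^{\lambda+1}\qquad(0\le\lambda\le p), \tag{3}$$
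and choose all other entries uniformly and independently. Write $Y_r=(Y_r^1,\dots,Y_r^p)$ and $Y=(Y_1,\dots,Y_R)$.

### 5.3 The Graph

Using Lemma 2.1, fix an $(RT\ell B)$-isolating family $\mathcal H$ on the items. Fix also a $(T\ell)$-isolating family $\mathcal G$ on the set of all prefixes. Then $\log|\mathcal H|=O(\log L)$ and $\log|\mathcal G|=O(\log\log n)$.

**Definition 5.2. (Pattern)** *A pattern consists of a set $F\subseteq[k]\times\mathbb Z_{32}\times\mathbb Z_q$ and, for each level $\lambda\in[p]$,*

- *a symbol $\sigma_\lambda$ and digits $g_{\lambda,1},\dots,g_{\lambda,k}\in\mathbb Z_{32}$;*
- *sets $H_\lambda\in\mathcal H$ and $G_{\lambda,1},\dots,G_{\lambda,k}\in\mathcal G$.*

**Definition 5.3. (Blocking and matching)** *Fix a pattern and a level $\lambda\in[p]$.*

- *A label $(d,u)$ is* blocked in position $t$ *if $d=g_{\lambda,t}$ or $(t,d,u)\in F$.*
- *A symbol is* blocked *if, for at least $k/2$ positions $t$, its $t$-th label is blocked in position $t$.*
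- *The pattern* matches *a context if the context's symbol is $\sigma_\lambda$ and its $t$-th prefix lies in $G_{\lambda,t}$ for every $t$.*

*At level $p+1$, every pattern matches the bit $0$ and no pattern matches the bit $1$.*

For each *copy* $w\in[R]$, the graph has:

- a *test* $(w,r,e)$ for every row $r$ and pattern $e$;
- a *selector* $(w,\lambda,t,\nu)$ for every level $\lambda$, position $t\in[k]$ and name $\nu$;
- a *pointer* $(w,\lambda,a)$ for every level $\lambda$ and bucket $a$.

Outside the copies, each row $r$ has a *start switch*, and a *switch* $(r,\lambda,a)$ for every level $\lambda$ and bucket $a$. Finally there is a *hub*, and enough padding vertices to bring the total to $n$.

The hub is adjacent to every other vertex that is not a test. The only other edges are incident to tests. A test $(w,r,e)$, with $r$ in phase $j$, is adjacent to:

1. the selector $(w,\lambda,t,\nu)$, if the phase-$j$ prefix of $\nu$ lies in $G_{\lambda,t}$ and its phase-$j$ label is not blocked in position $t$ at level $\lambda$;
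2. the pointer $(w,\lambda,a)$, if bucket $a$ has an item $i\notin H_\lambda$ such that $Y_r^\lambda[i]-\sigma_\lambda$ is blocked at level $\lambda$;
3. the switch $(r,\lambda,a)$, if bucket $a$ has an item $i\in H_\lambda$ such that $e$ does not match $X_r^\lambda[i]$ at level $\lambda+1$;
4. the start switch of row $r$, if $e$ does not match $X_r^0[i_0]$ at level 1.

We check that $n$ vertices are enough. The set $F$ is described by $32\ell\le\frac18\log n$ bits. The rest of a pattern takes $O(\log L\log\log n)$ bits per level. By (1), with $\eta$ small, there are at most $n^{1/4}$ patterns, and so $o(n)$ tests. There are $Rpk\cdot32^Tq=o(n)$ selectors. Pointers and switches number at most $n/2+R$.

### 5.4 Domination Number

**Lemma 5.1.** *If $b=1$, then $\gamma\le(k+4)pR$ and $\gamma^*\le6pR$.*

*Proof.* Let $a_\lambda$ be the bucket containing $i_\lambda$. Let $D_0$ consist of the hub, all start switches, all switches $(r,\lambda,a_\lambda)$ and all pointers $(w,\lambda,a_\lambda)$. Then $|D_0|\le4pR$. Let $D_1$ consist of the $kpR$ selectors $(w,\lambda,t,\nu)$ in which $\nu$ is the $t$-th true name of level $\lambda$.

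A vertex that $D_0$ does not dominate is a test $(w,r,e)$. Let $j$ be its phase. By rule 4, the pattern $e$ matches $\kappa_r^1$. It does not match $\kappa_r^{p+1}=1$. Hence there is a level $\lambda\in[p]$ such that $e$ matches $\kappa_r^\lambda$ at level $\lambda$ but does not match $\kappa_r^{\lambda+1}$ at level $\lambda+1$.

The test is not adjacent to the switch $(r,\lambda,a_\lambda)$, so $i_\lambda\notin H_\lambda$. It is not adjacent to the pointer $(w,\lambda,a_\lambda)$ either, so the symbol
$$Y_r^\lambda[i_\lambda]-\sigma_\lambda=Y_r^\lambda[i_\lambda]-\beta_r^\lambda=\tau_j^\lambda$$
is not blocked. Since $e$ matches $\kappa_r^\lambda$, rule 1 gives the test more than $k/2$ neighbours in $D_1$.

Thus $D_0\cup D_1$ is a dominating set. Weight 1 on $D_0$ and weight $2/k$ on $D_1$ give a fractional dominating set of value at most $6pR$. ∎

**Lemma 5.2.** *Conditioned on $b=0$, we have $\gamma\ge RT\ell$ with probability $1-o(1)$.*

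*Proof.* Condition on the secrets and on all entries $Y_r^\lambda[i_\lambda]$. This fixes the masks, and leaves the other entries of $Y$ uniform and independent.

*Choosing a phase.* A selector $(w,\lambda,t,\nu)$ *leaves in phase $j$* if, in that phase, $\nu$ has the same prefix as the $t$-th true name of level $\lambda$ but a different digit. Each selector leaves in at most one phase.

Let $D'$ be any set of fewer than $T\ell$ vertices of a single copy $w$. Let $j$ be the first phase in which fewer than $\ell$ selectors of $D'$ leave. Let $F$ contain the position and phase-$j$ label of each of these selectors, so $|F|<\ell$. Let $g_{\lambda,t}$ be the phase-$j$ digit of the $t$-th true name of level $\lambda$. These choices depend only on $D'$, and they determine which labels and symbols are blocked.

*Most rows are unspoiled.* Call a row $r$ of phase $j$ *spoiled* if, for some pointer $(w,\lambda,a)\in D'$ and some item $i\ne i_\lambda$ in bucket $a$, the symbol $Y_r^\lambda[i]-\beta_r^\lambda$ is blocked at level $\lambda$.

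Each such symbol is uniform. Its positions are blocked independently, with probabilities $\pi_1,\dots,\pi_k$ whose average is at most
$$\frac1{32}+\frac{|F|}{32kq}\le\frac1{16}.$$
Let $S$ be the number of blocked positions. By the AM–GM inequality,
$$\Pr[S\ge k/2]\le4^{-k}\,\mathbb E[16^S]=4^{-k}\prod_t(1+15\pi_t)\le2^{-k}.$$
By (2), each row is spoiled with probability at most $1/16$. Different rows are independent. The probability that at least $\rho/2$ rows are spoiled is therefore at most $2^\rho16^{-\rho/2}=2^{-\rho}$.

There are at most $R(n+1)^{T\ell}\le2^{\log^3n}$ choices of $(w,D')$. So with probability $1-o(1)$, every choice has more than $\rho/2$ unspoiled rows. We assume this from now on.

*Finding undominated tests.* Suppose that $D$ is a dominating set with $|D|<RT\ell$. Its intersection $D'$ with some copy $w$ has size less than $T\ell$. Take $j$, $F$ and the digits $g_{\lambda,t}$ as above, and use the isolating families to choose:

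- $G_{\lambda,t}$ containing the phase-$j$ prefix of the $t$-th true name of level $\lambda$, and no other phase-$j$ prefix of a selector in $D'$;
- $H_\lambda$ containing $i_\lambda$, and no other item from the bucket of any switch in $D$.

For each unspoiled row $r$ of phase $j$, complete these choices to a pattern $e_r$ by setting $\sigma_\lambda=\beta_r^\lambda$. This pattern matches $\kappa_r^\lambda$ at every level $\lambda$, including level $p+1$ because $b=0$. The test $(w,r,e_r)$ then has no neighbour in $D$:

1. A selector of $D'$ with a wrong prefix is excluded by $G_{\lambda,t}$. One with the true prefix either has the true digit or leaves in phase $j$, and in both cases its label is blocked.
2. No pointer of $D'$ is adjacent, because $i_\lambda\in H_\lambda$ and the row is unspoiled.
3. For a switch $(r,\lambda,a)\in D$, the only item of bucket $a$ that can lie in $H_\lambda$ is $i_\lambda$. Its entry $\kappa_r^{\lambda+1}$ is matched.
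4. The start switch is not adjacent, because $\kappa_r^1$ is matched.

All these tests must therefore belong to $D'$ themselves. There are more than $\rho/2>T\ell$ of them, which is a contradiction. ∎

## 6 Multi-Pass Lower Bound

### 6.1 Players

We divide the stream among $R+1$ players, who appear in order.

- Player $r\in[R]$ presents the lists of all tests and switches of row $r$, including its start switch. These lists are determined by $(X_r,Y_r)$.
- Player $R+1$ presents all remaining lists. These are determined by $Y$.

Fix a deterministic $p$-pass algorithm with $s=nL$ bits of memory. Its *transcript* is the sequence of memory states after each player's turn. The transcript consists of $J=p(R+1)$ *messages* of $s$ bits each. Put $\varepsilon=\sqrt{2Js/K}$. Since $J\le2pR$ and $K\ge nB/(8pR)$, we obtain from (2) that
$$\varepsilon\le\sqrt{32(pR)^2L/B}\le6/\log^{10}n. \tag{4}$$

Let $\omega$ consist of $b$, all secrets and $Y$. For $1\le\lambda\le p+1$, let $\mathcal C_r^\lambda$ be the set of values of $X_r$ that satisfy (3) for the tables $X_r^0,\dots,X_r^{\lambda-1}$. For a partial transcript $h$, let $\mathcal A_r(h)$ be the set of values of $X_r$ which, together with $Y_r$, reproduce all of player $r$'s messages in $h$. This set depends only on $h$ and $Y_r$.

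Given $\omega$, the variables $X_r$ are independent and uniform on the sets $\mathcal C_r^{p+1}$. Conditioning further on $h$ restricts each $X_r$ separately to $\mathcal A_r(h)$. The joint distribution of $\omega$ and the transcript is therefore produced by the first of the following two experiments.

**Definition 6.1. (Real and lazy experiments)** *Both experiments draw $\omega$ and then generate the messages in order. Player $R+1$ always follows the algorithm. When player $r\le R$ speaks in pass $\lambda$ after the partial transcript $h$, it computes its message from a freshly drawn value of $X_r$. This value is uniform on*

- *$\mathcal A_r(h)\cap\mathcal C_r^{p+1}$ in the* real *experiment;*
- *$\mathcal A_r(h)\cap\mathcal C_r^{\lambda}$ in the* lazy *experiment.*

*If the set is empty, the player sends a fixed default message.*

**Observation 6.1.** *In the lazy experiment, the secret of level $\lambda$ is not used before pass $\lambda$. During pass $\lambda$, player $r$ uses it only through $\kappa_r^\lambda$. The bit $b$ is never used.*

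It remains to show that the two experiments are close.

### 6.2 Comparing the Experiments

Consider the moment at which player $r\le R$ is about to speak in pass $\lambda$, after the partial transcript $h$. Define
$$\mathrm{View}=(h,\;Y_r,\;i_1,\dots,i_{\lambda-1},\;\kappa_r^1,\dots,\kappa_r^\lambda),\qquad
\mathrm{Pending}=\big(i_\mu,\kappa_r^{\mu+1}\big)_{\lambda\le\mu\le p}.$$
The distribution of the next lazy message is determined by View. The distribution of the next real message is determined by View and Pending.

**Lemma 6.1.** *In the lazy experiment, $(\mathrm{View},\mathrm{Pending})$ is within distance $R\varepsilon$ of a distribution in which* Pending *is uniform and independent of* View.

*Proof.* For $0\le a<r$, let $Q_a$ be the lazy experiment, run up to the moment in question, with the masks $\beta_1^\lambda,\dots,\beta_a^\lambda$ replaced by independent uniform symbols. Thus $Q_0$ is the lazy experiment itself.

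*Consecutive hybrids.* Fix $1\le a<r$, and let $j$ be the phase of row $a$. Write $W=Y_a^\lambda$ and $\tau=\tau_j^\lambda$. Let $\beta$ be the level-$\lambda$ mask used in row $a$. Let $V$ consist of:

- all shared tables other than $W$;
- the secrets of the levels below $\lambda$;
- the phase-$j$ prefixes of the true names of level $\lambda$;
- the replacement masks of rows $1,\dots,a-1$.

Let $h'$ be the transcript up to and including player $a$'s message in pass $\lambda$.

In both $Q_{a-1}$ and $Q_a$, the variables $V,W,\beta,i_\lambda$ are independent, and the last three are uniform. For $Q_{a-1}$ this holds because $\beta=W[i_\lambda]-\tau$, where $\tau$ is uniform and independent of $(V,W,i_\lambda)$. By Observation 6.1, both experiments generate $h'$ from $(V,W,\beta)$ by the same random rule. The only difference is that $\tau=W[i_\lambda]-\beta$ in $Q_{a-1}$, whereas in $Q_a$ the symbol $\tau$ is uniform and independent of $(V,W,\beta,i_\lambda,h')$.

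Put $Z=(V,\beta,h')$. Since $h'$ has at most $Js$ bits, we have $H(W\mid Z)\ge K\log|\Sigma|-Js$. Moreover, $i_\lambda$ is independent of $(W,Z)$. By Lemma 2.2, the two distributions of $(Z,i_\lambda,\tau)$ are within distance $\varepsilon$.

From $(Z,i_\lambda,\tau)$, both experiments continue in the same way. They draw the digits after phase $j$ of the level-$\lambda$ true names, the secrets of the higher levels, and $b$. They then run players $a+1,\dots,r-1$ and form View and Pending. None of these steps reads $W$, because neither player $a$ nor player $R+1$ speaks in this interval. The distributions of $(\mathrm{View},\mathrm{Pending})$ in $Q_{a-1}$ and $Q_a$ are therefore within distance $\varepsilon$.

*The last hybrid.* Now let $j$ be the phase of row $r$. In $Q_{r-1}$, condition on $h$, on $Y$, on the secrets of the levels below $\lambda$, and on the phase-$j$ prefixes of level $\lambda$. Then $i_\lambda$, $\tau_j^\lambda$, the secrets of the higher levels and $b$ remain uniform and independent.

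The only part of View that is not yet fixed is $\beta_r^\lambda=Y_r^\lambda[i_\lambda]-\tau_j^\lambda$, and the pair $(i_\lambda,\beta_r^\lambda)$ is uniform. For the same reason, $(i_\mu,\kappa_r^\mu)$ is uniform for each $\lambda<\mu\le p$. These pairs and $b$ are mutually independent. Hence Pending is uniform and independent of View. ∎

Call a view *good* if $|\mathcal A_r(h)\cap\mathcal C_r^\lambda|\ge2^{-Js}\,|\mathcal C_r^\lambda|$.

**Lemma 6.2.** *In the real experiment, the view is good with probability at least $1-1/n$.*

*Proof.* Fix $\omega$. A context has at most $\log^2n$ bits, so $|\mathcal C_r^\lambda|\le2^{\log^3n}|\mathcal C_r^{p+1}|$. A particular $h$ that gives a view which is not good therefore has probability at most
$$\frac{|\mathcal A_r(h)\cap\mathcal C_r^{p+1}|}{|\mathcal C_r^{p+1}|}\le2^{\log^3n}\cdot\frac{|\mathcal A_r(h)\cap\mathcal C_r^\lambda|}{|\mathcal C_r^\lambda|}<2^{\log^3n-Js}.$$
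There are at most $2^{(J-1)s}$ values of $h$, and $2^{\log^3n-s}\le1/n$. ∎

**Lemma 6.3.** *Fix a good view and choose* Pending *uniformly. The expected distance between the distributions of the next real message and the next lazy message is at most $2\varepsilon$.*

*Proof.* Draw $X_r$ uniformly from $\mathcal A_r(h)\cap\mathcal C_r^\lambda$. Let $Z$ be the resulting message, and let $X=(X_r^\lambda,\dots,X_r^p)$.

The set $\mathcal C_r^\lambda$ is a product set in which these tables are unrestricted. As the view is good, $H(X)$ falls short of its maximum by at most $Js$. Thus $H(X\mid Z)$ falls short by at most $(J+1)s\le2Js$.

Write Pending as $(i,U)$, where $i$ lists the locations and $U$ the values. The lazy message is distributed as $Z$. The real message is distributed as $Z$ conditioned on $X[i]=U$, and is the default message if that event is impossible. Let $Z'$ be drawn from this real distribution given $(i,U)$. The quantity to be bounded is the distance between $(i,U,Z')$ and $(i,U,Z)$.

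By Lemma 2.2, the distributions of $(i,X[i],Z)$ and $(i,U,Z)$ are within distance $\varepsilon$. In particular, so are those of $(i,X[i])$ and $(i,U)$. Appending a message by the same conditional rule cannot increase distance, so $(i,X[i],Z)$ and $(i,U,Z')$ are within distance $\varepsilon$ too. The triangle inequality finishes the proof. ∎

**Lemma 6.4.** *No function of the transcript equals $b$ with probability more than $1/2+O(1/\log n)$.*

*Proof.* Run both experiments with the same $\omega$. As long as their transcripts agree, couple their next messages optimally. They cannot first disagree at a turn of player $R+1$.

Consider a turn of player $r\le R$. The probability of reaching it in agreement, with given values $(\omega,h)$, is at most the probability of $(\omega,h)$ in either experiment. We bound the probability of a first disagreement at this turn in two parts.

- For views that are not good, we use the real experiment. They contribute at most $1/n$, by Lemma 6.2.
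- For good views, we use the lazy experiment. Let $f(\mathrm{View},\mathrm{Pending})\in[0,1]$ be the distance between the two message distributions if the view is good, and 0 otherwise. Lemmas 6.1 and 6.3 give $\mathbb Ef\le(R+2)\varepsilon$.

There are $pR$ such turns. By (2) and (4), the transcripts differ with probability at most
$$pR\left(\frac1n+(R+2)\varepsilon\right)=O(1/\log n).$$
By Observation 6.1, the lazy transcript is independent of $b$. ∎

### 6.3 Approximation Factor

We state the lower bound for algorithms that output only a number. It applies to algorithms that output a dominating set, since they can report its size.

**Theorem 6.1.** *There is an absolute constant $\eta>0$ such that the following holds for all sufficiently large $n$. Let $p\ge1$ and $L\ge\log n$ be integers with $p\log L\log\log n\le\eta\log n$. Then no randomised $p$-pass algorithm with $nL$ bits of memory can output, with probability at least $2/3$ on every $n$-vertex adjacency-list stream, a number $\widehat\gamma$ satisfying*
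$$\gamma\le\widehat\gamma\le\frac{\eta\log^2n}{p\log L}\cdot\gamma.$$
*The same is true of the guarantee*
$$\gamma\le\widehat\gamma\le\frac{\eta\log^2n}{p}\cdot\gamma^*.$$

*Proof.* Run such an algorithm on the graph of Section 5, in the order of Section 6.1. Guess that $b=1$ exactly when $\widehat\gamma<RT\ell$.

Recall that $k=O(\log L)$ and $T\ell=\Omega(\log^2n)$, with absolute constants. If $b=1$, then either guarantee and Lemma 5.1 give $\widehat\gamma=O(\eta R\log^2n)$. This is less than $RT\ell$ when $\eta$ is small. If $b=0$, then Lemma 5.2 gives $\gamma\ge RT\ell$ with probability $1-o(1)$.

The guess is therefore correct with probability at least $2/3-o(1)$. By averaging, this remains true for some fixed choice of the algorithm's random bits, which contradicts Lemma 6.4. ∎

**Corollary 6.1.** *For randomised semi-streaming algorithms for Dominating Set on undirected adjacency-list streams, the following hold.*

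1. *If $p=o(\log n/(\log\log n)^2)$, the best $p$-pass approximation factor is $O(\log^2n/p)$ and $\Omega(\log^2n/(p\log\log n))$.*
2. *In the same range, the best factor relative to $\gamma^*$ is $\Theta(\log^2n/p)$.*
3. *An $O(\log n)$-approximation requires $\Omega(\log n/(\log\log n)^2)$ passes.*

*The constants in the lower bounds of items 1 and 3 depend on the exponent of the polylogarithm in the space bound.*

*Proof.* Apply Theorems 4.1 and 6.1 with $L=\lceil\log^an\rceil$, for a constant $a\ge1$. For item 3, take $p=\lfloor\eta\log n/(\log L\log\log n)\rfloor$. Theorem 6.1 then rules out even the factor $\log n\log\log n$. ∎

The proof of Theorem 4.1 uses symmetry only to read $N[v]$ as the list of sets containing $v$. Conversely, an adjacency-list stream is a special case of a stream of such lists. Corollary 6.1 therefore also holds for *element-arrival* Set Cover, or equivalently streaming Hitting Set, with $n$ sets and $n$ elements.

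## 7 Conclusions and Future Work

On undirected adjacency lists, a single semi-streaming pass gives a polylogarithmic approximation, which is impossible for general set streams. Further passes help slowly. For $p=o(\log n/(\log\log n)^2)$, the best factor is $\log^2n/p$ up to a factor $O(\log\log n)$.

Two questions remain. The first is whether this $\log\log n$ gap can be closed. By Theorem 6.1, an algorithm that improves asymptotically on Boost-and-Halve in this range cannot be analysed against the fractional optimum alone. The second is practical. We have not evaluated Boost-and-Halve experimentally, and it would be interesting to learn whether reading each list both as a set and as a constraint narrows the gap observed in [4].

## References

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2), 2009.

[2] S. Assadi, S. Khanna and Y. Li. Tight bounds for single-pass streaming complexity of the set cover problem. In *STOC*, 2016.

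[3] S. Assadi and J. Sundaresan. Settling the pass complexity of streaming set cover. In *STOC*, 2026. arXiv:2610.01007.

[4] M. Barlow, C. Konrad and C. Nandasena. Streaming set cover in practice. In *ALENEX*, 2021.

[5] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.

[6] N. Buchbinder, J. Naor and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *STOC*, 2013.

[7] A. Chakrabarti and A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. In *SODA*, 2016.

[8] G. Cormode, H. Karloff and A. Wirth. Set cover algorithms for very large datasets. In *CIKM*, 2010.

[9] I. Doron-Arad and J. Naor. A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.

[10] Y. Emek and A. Rosén. Semi-streaming set cover. *ACM Transactions on Algorithms*, 13(1), 2016.

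[11] J. Kallaugher, A. McGregor, E. Price and S. Vorotnikova. The complexity of counting cycles in the adjacency list streaming model. In *PODS*, 2019.

[12] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4), 1964.

[13] S. Khanna and C. Konrad. Optimal bounds for dominating set in graph streams. In *ITCS*, 2022.

[14] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4), 1975.

[15] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

## A Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Form a random subset of $\Omega$ by including each point independently with probability $1/(d+1)$. It contains $x$ and avoids $S$ with probability at least
$$\frac1{d+1}\left(1-\frac1{d+1}\right)^d\ge\frac1{e(d+1)}.$$
There are at most $|\Omega|^{d+1}$ pairs $(x,S)$. By a union bound, a family of $\lceil e(d+1)^2\ln|\Omega|\rceil+1$ independent subsets serves every pair with positive probability. ∎

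*Proof of Lemma 2.2.* Identify $[K]$ with $\mathbb Z_K$. For any fixed $i$, the $K$ tuples $X[i+(a,\dots,a)]$, for $a\in\mathbb Z_K$, together contain every entry of $X$. Subadditivity of entropy gives
$$\sum_{a\in\mathbb Z_K}H\big(X[i+(a,\dots,a)]\;\big|\;Z\big)\ge H(X\mid Z).$$
Averaging over $i$, we obtain
$$H(X[i]\mid Z,i)\ge\sum_\mu\log|\Gamma_\mu|-d/K.$$
The Kullback–Leibler divergence of $(Z,i,X[i])$ from $(Z,i,U)$ is therefore at most $d/K$ bits. By Pinsker's inequality, their distance is at most $\sqrt{d/K}$. ∎
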